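# The Price of Attaining the Lai–Robbins Bound Uniformly over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret of a stochastic bandit problem grows like $\kappa\ln n$, where $\kappa$ is the constant of Lai and Robbins, extended to general distributions by Burnetas and Katehakis. A finite-time bound with this constant carries a remainder. We determine how small that remainder can be when the rewards have arbitrary distributions on $[0,1]$. If the number $n$ of plays is known, the regret on $K$ machines can be kept at or below $\kappa\ln n+2K$. If the bound must hold uniformly over time, a constant remainder is impossible: for each $K$, the smallest remainder that does not depend on the distributions has order exactly $(\ln n)^{1/4}$. More generally, a remainder of order $\Delta^{-\beta}(\ln n)^{\alpha}$ for each machine with gap $\Delta$, where $0\le\beta\le1/2$ and $\alpha\ge0$, is achievable if and only if $\alpha\ge(1-\beta)(1-2\beta)/4$.

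**Keywords:** bandit problems, finite-time regret, index policies, lower bounds

## 1. Introduction

A gambler facing several machines with unknown payoffs must spend some plays on inferior machines in order to learn that they are inferior. The asymptotic cost of this learning has long been known. This paper asks how closely the asymptotic formula can be met after finitely many plays.

There are $K\ge2$ machines. Machine $i$ pays rewards $X_{i,1},X_{i,2},\ldots$ drawn from an unknown distribution $P_i$ on $[0,1]$ with mean $\mu_i$, and all rewards are independent. At time $t$ a policy uses its past observations to select a machine $I_t$. Write $T_i(n)$ for the number of selections of $i$ up to time $n$, and let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The regret is

$$R_n=\sum_{j:\Delta_j>0}\Delta_j\,\mathbb E[T_j(n)].$$

For a suboptimal machine $j$, let $D_j$ be the infimum of the Kullback–Leibler divergence $\mathrm{KL}(P_j\|Q)$ over distributions $Q$ on $[0,1]$ with mean larger than $\mu^*$. If $\mu^*=1$, set $D_j=\infty$. We have $D_j\ge\mathrm{kl}(\mu_j,\mu^*)\ge2\Delta_j^2$, where $\mathrm{kl}$ is the divergence between Bernoulli distributions. Define

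$$\kappa=\sum_{j:\Delta_j>0}\frac{\Delta_j}{D_j}.$$

By the results of Lai and Robbins (1985) and Burnetas and Katehakis (1996), a policy whose regret is subpolynomial on every problem satisfies $\liminf R_n/\ln n\ge\kappa$. We call $R_n-\kappa\ln n$ the *remainder*.

Auer, Cesa-Bianchi, and Fischer (2002), building on Agrawal (1995), showed that logarithmic regret can be guaranteed at all times and for all bounded rewards. Their policy UCB1 has an additive term of order $K$, but pays $8/\Delta_j$ in place of $\Delta_j/D_j$. Their policy UCB2 brings this coefficient close to $1/(2\Delta_j)$, at the cost of an additive term that diverges in the limit. This leaves open whether the optimal coefficient, a small remainder, and validity at all times can be had together.

Later finite-time analyses recovered the coefficient, first for Bernoulli, exponential-family, and finitely supported rewards (Garivier & Cappé, 2011; Cappé et al., 2013), and then for all bounded rewards (Honda & Takemura, 2015; Garivier et al., 2022). The last two papers even obtain a negative term of order $\ln\ln n$ when the problem is fixed and $n\to\infty$. However, their bounds contain further terms that depend on the distributions and are unbounded over the class of problems. Lattimore (2018) gives refined finite-time bounds for subgaussian rewards in terms of the gaps. Ramdas (2026) characterizes the reward classes on which the optimal coefficient is asymptotically attainable. We know of no published bound that combines the coefficient $\kappa$ with a distribution-free remainder, even a polylogarithmic one.

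We show that the answer depends on whether one time or all times are concerned. At a single known horizon a remainder of $2K$ suffices (Theorem 1). Uniformly over time, a remainder of order $(\ln n)^{1/4}$ suffices (Theorem 2), and its growth in $n$ can be traded for dependence on the gaps (Theorem 3). No policy improves the exponents of these last two results (Theorem 4).

## 2. Main results

Our policies assess a machine by betting against it. For a level $m\in[0,1)$ and a stake $\gamma\in[0,1]$, let

$$S_{i,s}(\gamma,m)=\sum_{k=1}^s\ln\frac{1-\gamma X_{i,k}}{1-\gamma m},$$

with $\ln0=-\infty$. This is the log-wealth of a gambler who bets that $\mu_i<m$; see Waudby-Smith and Ramdas (2024) and Orabona and Jun (2024) for this view of confidence bounds. The level $m$ is rejected at time $t$ if the log-wealth of some stake $\gamma$ exceeds a threshold $f_t(\gamma)$. Solving for $m$ gives the index

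$$U_{i,s}(t)=\inf_{0<\gamma\le1}\frac1\gamma\left[1-e^{-f_t(\gamma)/s}\prod_{k=1}^s(1-\gamma X_{i,k})^{1/s}\right],\qquad U_{i,0}(t)=1.\tag{1}$$

The resulting policy is given in figure 1.

> **Deterministic policy:** BET-UCB.
>
> **Parameters:** thresholds $f_t(\gamma)\ge0$, continuous in $\gamma\in[0,1]$ and nondecreasing in $t$.
>
> **Loop:** At time $t=1,2,\ldots$, compute $U_{i,T_i(t-1)}(t)$ from (1) for every machine $i$, and select the first machine with the largest value.

*Figure 1.* The policy used in Theorems 1–3.

When the threshold does not depend on $\gamma$, this is the empirical KL-UCB policy of Cappé et al. (2013) in dual form. Our first theorem is therefore a new bound for a known policy.

**Theorem 1.** *Fix $n\ge1$ and let $f_t(\gamma)=\ln n$. For all $K\ge2$ and all distributions $P_1,\ldots,P_K$ on $[0,1]$, the regret of* BET-UCB *satisfies*

$$R_n\le\kappa\ln n+2K.$$

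*Remark.* The proof also gives $\mathbb E[T_j(n)]\le(\ln n)/D_j+4/\Delta_j$ for every suboptimal $j$. The term $2K$ has the right order. If a randomly placed machine always pays 1 and the others always pay 0, then $\kappa=0$, while every policy has regret at least $(K-1)/2$ for $n\ge K$.

To obtain a bound at all times we let the threshold depend on the stake, asking more evidence of bolder bets.

**Theorem 2.** *Let $f_t(\gamma)=\ln t+\gamma(\ln t)^{1/4}$. For all $K\ge2$, all distributions on $[0,1]$, and all $n\ge3$, the regret of* BET-UCB *satisfies*

$$R_n\le\kappa\ln n+(4K+800)(\ln n)^{1/4}.$$

The additive terms in the bounds for UCB1 and UCB2 do not grow with $n$. This feature can be recovered by allowing dependence on the gaps. For $0\le\beta\le1/2$ define

$$\alpha(\beta)=\frac{(1-\beta)(1-2\beta)}4 .$$

**Theorem 3.** *Let $0<\beta\le1/2$ and $f_t(\gamma)=\ln t+\gamma^{1-\beta}(\ln t)^{\alpha(\beta)}$, with $0^0=1$. There is a constant $C_\beta$, depending only on $\beta$, such that for all $K\ge2$, all distributions on $[0,1]$, and all $n\ge3$, the regret of* BET-UCB *satisfies*

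$$R_n\le\kappa\ln n+C_\beta(\ln n)^{\alpha(\beta)}\sum_{j:\Delta_j>0}\Delta_j^{-\beta}.$$

For $\beta=1/2$ the remainder is $C_{1/2}\sum_j\Delta_j^{-1/2}$ at all times. The next result shows that none of these exponents can be lowered.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$ and $0\le\beta<1/2$, and let $n$ be large enough in terms of $K$ and $\beta$. For every policy, possibly randomized and possibly depending on $n$, there are a time $t\le n$ and distributions $P_1,\ldots,P_K$ on $[0,1]$, with smallest positive gap $\Delta$, such that*

$$R_t\ge\kappa\ln t+c\,\Delta^{-\beta}(\ln n)^{\alpha(\beta)}.$$

Taking $\beta=0$, Theorems 2 and 4 give, for every fixed $K$,

$$\inf_{\text{policies}}\ \max_{t\le n}\ \sup_{P_1,\ldots,P_K}\big(R_t-\kappa\ln t\big)=\Theta\big((\ln n)^{1/4}\big).$$

By Theorem 1, the same quantity is at most $2K$ if only $t=n$ is considered. Moreover, $\alpha(\beta)>0$ for $\beta<1/2$, so $1/2$ is the smallest power of $1/\Delta$ that permits a remainder independent of time.

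*Remark.* Here is an informal explanation of the exponent $1/4$. Let $L=\ln n$, and consider a constant machine together with a coin whose mean is lower by about $\delta$. A remainder of $1/\delta$ buys only a constant amount of extra log-likelihood about the coin. Because the exact mean of the coin is unknown, the policy must then abandon a slightly *better* coin at time $t$ with probability of order $\sqrt L/t$, rather than $1/t$. This remains true for a coin that is better by $\delta/L$. Summed over $t\le n$, these mistakes cost $(\delta/L)L^{3/2}=\delta\sqrt L$. The two costs balance at $\delta=L^{-1/4}$.

## 3. Proofs

We prove Theorems 1 and 4 here, and Theorems 2 and 3 in the appendices. Write $\mu=\mu^*$, fix an optimal machine, and mark its quantities with a star. Let $\bar X_{i,s}$ be the average of the first $s$ rewards of machine $i$. The arithmetic-geometric mean inequality gives $\bar X_{i,s}\le U_{i,s}(t)$, and the choice $\gamma=1$ gives $U_{i,s}(t)\le1$. Rearranging (1) shows that, for $0\le m<1$,

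$$U_{i,s}(t)<m\iff S_{i,s}(\gamma,m)>f_t(\gamma)\ \text{ for some }\gamma\in(0,1].\tag{2}$$

If $\mu=0$ there is no regret. If $\mu=1$, the optimal machine always has index 1. A machine that has paid some $x<1$ has index less than 1, because for $\gamma=1-u$ the product in (1) is at least $(1-x)^{1/s}u^{1-1/s}$, and $u$ can be taken arbitrarily small. Such a machine is never selected again, so each suboptimal machine contributes at most 1 to the regret. In proving the upper bounds we may therefore assume $0<\mu<1$.

We use three standard results.

**Fact 1** (Honda & Takemura, 2010; see also Garivier et al., 2022). *If $\mu_j<\mu<1$, then*

$$D_j=\max_{0\le\gamma\le1}\mathbb E\ln\frac{1-\gamma X_{j,1}}{1-\gamma\mu},$$

*and the maximizer $\gamma_j$ satisfies $\mathbb E[(1-\gamma_j\mu)/(1-\gamma_jX_{j,1})]\le1$.*

This is usually stated in the variable $\lambda=\gamma(1-\mu)/(1-\gamma\mu)$.

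**Fact 2** (Ville, 1939). *A nonnegative supermartingale started at 1 ever reaches $x>0$ with probability at most $1/x$.*

**Fact 3** (Chebyshev's integral inequality). *The average over an interval of a product of two monotone functions is at least the product of their averages if they are monotone in the same direction, and at most that product if the directions are opposite.*

Let $B_j=-\ln(1-\gamma_j\mu)$. This bounds the increments of $S_{j,s}(\gamma_j,\mu)$ from above. We first compare it with their mean $D_j$.

**Lemma 1.** *Every suboptimal $j$ satisfies $\Delta_jB_j\le2\mu D_j$. Moreover, $\Delta_j\gamma_j^{1-\beta}/D_j\le2\Delta_j^{-\beta}$ for $0\le\beta\le1/2$.*

**Proof:** Let $w=\gamma_j(\mu-X_{j,1})/(1-\gamma_j\mu)$ and $H=e^{B_j}-1$. Then $-1<w\le H$ almost surely, $\mathbb E\ln(1+w)=D_j$, and $\mathbb Ew=H\Delta_j/\mu$. Fact 1 gives $\mathbb E[w/(1+w)]\ge0$. The function

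$$\psi(w)=\frac{(1+w)\ln(1+w)-w}{w^2}=\int_0^1\frac{1-u}{1+uw}\,du$$

is decreasing, so

$$\ln(1+w)=\frac{w+\psi(w)w^2}{1+w}\ge\psi(H)\,w+(1-\psi(H))\frac w{1+w}.$$

Since $\psi(H)\le1/2$, taking expectations yields $D_j\ge\psi(H)H\Delta_j/\mu$. Fact 3 gives $\psi(H)\ge\ln(1+H)/(2H)$, which proves the first claim.

As $B_j\ge\gamma_j\mu$, we obtain $\Delta_j\gamma_j/D_j\le2$. For $\gamma<\Delta_j$, the function maximized in Fact 1 has derivative at least $\mu-\mu_j/(1-\gamma)>0$. Hence $\gamma_j\ge\Delta_j$, and the second claim follows. □

The index of the optimal machine can fall below $\mu$. As in the analysis of MOSS (Audibert & Bubeck, 2009), we control the expected size of this shortfall. We measure it on the scale

$$\zeta(m)=\frac1\Lambda\ln\frac{1-\min\{m,\mu\}}{1-\mu},\qquad\Lambda=\ln\frac1{1-\mu},$$

which decreases from $\zeta(0)=1$ to $\zeta(\mu)=0$. On this scale, optimizing over the stake and the sample size costs nothing.

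**Lemma 2.** *Let $V$ be the infimum over $s$ of the index of the optimal machine, computed with a constant threshold $L\ge0$. Then $\mathbb E\,\zeta(V)\le e^{-L}$.*

**Proof:** Let $\Gamma$ be the random set of stakes $\gamma\in(0,1]$ such that $S_s^*(\gamma,\mu)\ge L$ for some $s$. Let $\pi$ be the probability measure on $(0,1]$ with distribution function $-\ln(1-\gamma\mu)/\Lambda$. Each process $\exp S_s^*(\gamma,\mu)$ is a martingale, so Fact 2 and Fubini's theorem give $\mathbb E\,\pi(\Gamma)\le e^{-L}$. It suffices to prove that $\pi(\Gamma)\ge\zeta(m)$ whenever $V<m<\mu$.

For such an $m$, by (2) there are $s$ and $\gamma$ with

$$h(\gamma)\ge q(1-\gamma m),\qquad\text{where }\ h(g)=\prod_{k=1}^s(1-gX_k^*)^{1/s},\quad q=e^{L/s}.$$

Since $h(\gamma)\le1-\gamma\bar X_s^*$ and $q\ge1$, we have $\bar X_s^*\le m$. Put $\rho=(1-\mu)/(1-m)<1$ and define $\gamma_-,\gamma_+$ by

$$1-\gamma_-\mu=1-\gamma m,\qquad1-\gamma_+\mu=\rho(1-\gamma m).$$

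Then $1-\gamma_+=(1-\gamma)\rho m/\mu$. Therefore $0<\gamma_-<\gamma\le\gamma_+\le1$, and $\pi([\gamma_-,\gamma_+])=\zeta(m)$.

We show that $h(g)\ge q(1-g\mu)$ on $[\gamma_-,\gamma_+]$, which places this interval inside $\Gamma$. A geometric mean of nonnegative affine functions is concave, so it is enough to check the endpoints.

At $\gamma_-$ the inequality holds because $h$ is nonincreasing. At $\gamma_+$ it suffices to show that $h(\gamma_+)\ge\rho h(\gamma)$. This is immediate if $\gamma=1$. Otherwise, the function $x\mapsto\ln[(1-\gamma_+x)/(1-\gamma x)]$ is concave on $[0,1]$, because $\gamma_+\ge\gamma$. It vanishes at 0 and equals $\ln(\rho m/\mu)<0$ at 1. Hence

$$\ln\frac{h(\gamma_+)}{h(\gamma)}\ge\bar X_s^*\ln\frac{\rho m}\mu\ge m\ln\frac{\rho m}\mu=\ln\rho+\mathrm{kl}(m,\mu)\ge\ln\rho.\qquad\square$$

For general thresholds let

$$V_t=\inf_sU_s^*(t),\qquad Z_t=\zeta(V_t).$$

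Both depend only on the rewards of the optimal machine. The sequence $V_t$ is nondecreasing, and $Z_t$ is nonincreasing. The next lemma converts shortfall into regret. Its parameter $m_0$ is zero except in Appendix B.

**Lemma 3.** *Fix a suboptimal $j$ and $m_0\in[0,\mu)$, and assume that $m_0=0$ or $f_n(\gamma_j)\ge1$. Let $\sigma$ be the number of times $t\le n$ with $V_t<m_0$, and let*

$$W_j=\max\{T_j(t-1)Z_t:\ \sigma<t\le n,\ I_t=j\},$$

*with $\max\emptyset=0$. Then*

$$\Delta_j\mathbb E[T_j(n)]\le\frac{\Delta_j}{D_j}f_n(\gamma_j)+2\mu\,(1+\mathbb EW_j)+\Delta_j\mathbb E\sigma.\tag{3}$$

**Proof:** Write $S_s=S_{j,s}(\gamma_j,\mu)$. The function $u\mapsto\ln(1-\gamma_j+\gamma_j(1-\mu)^{1-u})$ is convex. Its values at $0$ and $1$ are $-B_j$ and $0$. For $0\le m\le\mu$, its value at $\zeta(m)$ is $\ln(1-\gamma_jm)$. Thus

$$\ln\frac{1-\gamma_jm}{1-\gamma_j\mu}\le B_j\zeta(m).\tag{4}$$

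Suppose that $I_t=j$ and $T_j(t-1)=s$ for some $t\le n$. Then $U_{j,s}(t)\ge V_t$. Applying (2) and (4) with $m=\min\{V_t,\mu\}$ gives

$$S_s\le f_n(\gamma_j)+B_jsZ_t.\tag{5}$$

Let $\tau=T_j(\sigma)$. We claim that

$$S_{T_j(n)}\le f_n(\gamma_j)+B_j(1+W_j)+\big(S_\tau-1+e^{-S_\tau}\big).\tag{6}$$

The last bracket is nonnegative. If $j$ is selected at some time in $(\sigma,n]$, apply (5) at the last such time and bound the final increment by $B_j$. Otherwise $T_j(n)=\tau$, and (6) holds because $f_n(\gamma_j)\ge1$ or, when $m_0=0$, because $\tau=0$.

Both $T_j(n)$ and $\tau$ are bounded stopping times for the filtration generated by $X_{j,1},\ldots,X_{j,s}$ and all rewards of the other machines. Wald's identity gives $\mathbb ES_{T_j(n)}=D_j\mathbb E[T_j(n)]$ and $\mathbb ES_\tau=D_j\mathbb E\tau\le D_j\mathbb E\sigma$. By Fact 1, $e^{-S_s}$ is a supermartingale, so $\mathbb Ee^{-S_\tau}\le1$. Take expectations in (6), multiply by $\Delta_j/D_j$, and apply Lemma 1. □

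Since $Z_t$ is nonincreasing, $W_j$ is at most the sum of $Z_t$ over the times $t\le n$ at which $j$ is selected. Summing (3) over $j$ with $m_0=0$ therefore yields

$$R_n\le\sum_{j:\Delta_j>0}\frac{\Delta_j}{D_j}f_n(\gamma_j)+2\mu(K-1)+2\mu\sum_{t=1}^n\mathbb EZ_t.\tag{7}$$

**Proof of Theorem 1:** With the threshold $\ln n$, Lemma 2 gives $\mathbb EZ_t\le1/n$ for every $t$. By (7), $R_n\le\kappa\ln n+2\mu K$. □

The lower bound uses the following standard properties of the divergence (see Cover & Thomas, 2006; Garivier, Ménard, & Stoltz, 2019).

**Fact 4.**

(a) *The divergence between the laws of the first $t$ selections and rewards under two problems $(P_i)$ and $(P_i')$ is $\sum_i\mathbb E[T_i(t)]\,\mathrm{KL}(P_i\|P_i')$, where the expectation refers to the first problem.*

(b) *For every event $E$, $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$.*

(c) *Let $\theta$ be uniform on an interval of length $\delta$. Let an observation have law $Q_\theta$ given $\theta$, and marginal law $\bar Q$. If some estimator of $\theta$ has mean squared error at most $v$, then for every law $P$,*

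$$\mathrm{KL}(\bar Q\|P)\le\mathbb E\,\mathrm{KL}(Q_\theta\|P)-\frac12\ln\frac{\delta^2}{2\pi ev}.$$

In (c), the difference of the two divergences is the mutual information between $\theta$ and the observation. The inequality holds because the normal law maximizes entropy for a given second moment. This cost of an unknown parameter is familiar from coding (Rissanen, 1984) and from tests of power one (Pollak, 1978). Step 2 below is a version of Pollak's phenomenon.

**Proof of Theorem 4:** Let $c=e^{-29}$, $L=\ln n$, $\alpha=\alpha(\beta)$, and

$$\delta=L^{-(1-2\beta)/4},\qquad\varepsilon=\delta/L.$$

Then $\delta\to0$ as $n\to\infty$, and

$$\delta^{-\beta}L^\alpha=1/\delta,\qquad\varepsilon^{-\beta}L^\alpha=\varepsilon L^{3/2}=L^{(1+2\beta)/4}.\tag{8}$$

All estimates below hold for $n$ large in terms of $K$ and $\beta$. Suppose that some policy satisfies

$$R_t<\kappa\ln t+c\,\Delta^{-\beta}L^\alpha\tag{9}$$

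for every $t\le n$ and every problem that has a suboptimal machine. If $\Delta\ge L^{-3}$, then (9) and $\kappa\le K/(2\Delta)$ bound the expected number of suboptimal plays by $L^8$. On such problems, Markov's inequality gives

$$\mathbb P\{\text{at least }t/2\text{ of the first }t\text{ plays are suboptimal}\}\le2L^8/t.\tag{10}$$

Every problem used below has $\Delta\ge L^{-3}$.

Let $\mathbb P_\theta$ refer to the problem in which machine 1 is Bernoulli with mean $1/2+\theta$ and all other machines always pay $1/2$. We show that (9) fails under $\mathbb P_\varepsilon$ at time $n$.

*Step 1: an inferior coin is estimated accurately.* Fix $t\in[\sqrt n,n]$ and $\theta\in[-2\delta,-\delta]$. Let $s_0=\lfloor L/(200\delta^2)\rfloor$ and $F=\{T_1(t)<s_0\}$. Since $s_0\le t/2$, (10) gives $\mathbb P_\delta(F)\le2L^8e^{-L/2}$.

The event $F$ depends only on the first $s_0$ rewards of machine 1 and on the randomization of the policy. The Cauchy–Schwarz inequality, applied to the likelihood ratio of those rewards, gives

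$$\mathbb P_\theta(F)^2\le\mathbb P_\delta(F)\left(1+\frac{(\theta-\delta)^2}{1/4-\delta^2}\right)^{s_0}\le\mathbb P_\delta(F)\,e^{48\delta^2s_0}\le2L^8e^{-L/4}.$$

Hence $\mathbb P_\theta(F)\le1/L$. Let $\hat\theta=0$ on $F$, and $\hat\theta=\bar X_{1,s_0}-1/2$ otherwise. This estimator is a function of the first $t$ selections and rewards, and

$$\mathbb E_\theta(\hat\theta-\theta)^2\le\frac1{4s_0}+\frac{4\delta^2}L\le\frac{55\delta^2}L.\tag{11}$$

*Step 2: a superior coin is abandoned too often.* Keep $t$ and $\theta$ as above, and let $d=\mathrm{kl}(1/2+\theta,1/2)$. Since $2\theta^2\le d\le4\theta^2$, we have $2\delta^2\le d\le16\delta^2$. From (8), (9), and $D_1\ge d$,

$$\mathbb E_\theta[T_1(t)]\le\frac{\ln t}d+\frac1{\delta^2}.$$

Also,

$$\mathrm{kl}\big(\tfrac12+\theta,\tfrac12+\varepsilon\big)-d=-\frac12\ln(1-4\varepsilon^2)+|\theta|\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{11\delta^2}L.$$

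Let $Q_\theta$ be the law of the first $t$ selections and rewards under $\mathbb P_\theta$. By Fact 4(a),

$$\mathrm{KL}(Q_\theta\|Q_\varepsilon)\le\Big(d+\frac{11\delta^2}L\Big)\Big(\frac{\ln t}d+\frac1{\delta^2}\Big)\le\ln t+22.$$

Now draw $\theta$ uniformly from $[-2\delta,-\delta]$. Fact 4(c) and (11) give

$$\mathrm{KL}(\bar Q\|Q_\varepsilon)\le\ln t-\tfrac12\ln L+26.$$

By (10), the event $\{T_1(t)\le t/2\}$ has probability at least $1-L^{-2}$ under $\bar Q$. Fact 4(b) then yields

$$\mathbb P_\varepsilon\{T_1(t)\le t/2\}\ge e^{-27}\,\frac{\sqrt L}t\qquad(\sqrt n\le t\le n).\tag{12}$$

*Step 3: ordinary exploration uses up the leading term.* Let

$$p=2\varepsilon(1+1/L),\qquad s_1=\left\lfloor\frac{L-10\ln L}{-\ln(1-p)}\right\rfloor,$$

and note that $(K-1)s_1<\sqrt n$. Fix $i\ge2$. Modify the problem $\mathbb P_\varepsilon$ so that machine $i$ pays 1 with probability $p$ and $1/2$ otherwise, and call the result $\mathbb P'$. Machine $i$ is now the unique optimal machine, and the smallest gap is $\varepsilon/L$. By (10), $\mathbb P'\{T_i(n)<s_1\}\le2L^8/n$.

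By considering the event that the first $s_1$ rewards of machine $i$ all equal $1/2$, we also get

$$\mathbb P'\{T_i(n)<s_1\}\ge(1-p)^{s_1}\,\mathbb P_\varepsilon\{T_i(n)<s_1\}\ge\frac{L^{10}}n\,\mathbb P_\varepsilon\{T_i(n)<s_1\}.$$

Thus $\mathbb P_\varepsilon\{T_i(n)<s_1\}\le2/L^2$. Writing $N=n-T_1(n)$ and taking a union bound over $i$,

$$\mathbb P_\varepsilon\{N\ge(K-1)s_1\}\ge1-1/L.\tag{13}$$

Furthermore, $-\ln(1-p)\le p/(1-p)$ and $pL\to0$, so

$$\varepsilon s_1(1-1/L)\ge L/2-6\ln L.\tag{14}$$

*Step 4: the two costs add.* Under $\mathbb P_\varepsilon$ the regret is $R_n=\varepsilon\sum_{x\ge1}\mathbb P_\varepsilon\{N\ge x\}$. For $x\le(K-1)s_1$ use (13). For $\sqrt n\le x\le n/2$ use (12) with $t=2x$, noting that $T_1(2x)\le x$ implies $N\ge x$. The two ranges are disjoint, and the sum of $1/(2x)$ over the second is at least $L/5$. Together with (14), this gives

$$R_n\ge(K-1)\Big(\frac L2-6\ln L\Big)+\frac{e^{-27}}5\,\varepsilon L^{3/2}.$$

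Taking $\gamma=1$ in Fact 1 shows that $D_i\ge-\ln(1-2\varepsilon)\ge2\varepsilon$ for $i\ge2$. Hence $\kappa\le(K-1)/2$, and by (8),

$$R_n-\kappa\ln n\ge\frac{e^{-27}}5L^{(1+2\beta)/4}-6K\ln L>c\,\varepsilon^{-\beta}L^\alpha.$$

This contradicts (9). □

## 4. Conclusions

For bounded rewards, the asymptotic formula $\kappa\ln n$ can be met at any prescribed horizon, up to two units of regret per machine. No policy meets it up to a constant at all horizons. The unavoidable distribution-free excess has order $(\ln n)^{1/4}$, and the curve $\alpha=(1-\beta)(1-2\beta)/4$ describes how it can be exchanged for dependence on the gaps.

Several questions remain. Our time-uniform bounds match for each fixed $K$, but they do not determine the optimal dependence on $K$, and their numerical constants are far apart. Evaluating the index (1) requires a one-dimensional minimization involving all past rewards of a machine, and we do not know whether a policy as cheap as UCB1 can have the same guarantees. Finally, Lemma 2 uses a one-parameter family of bets. Reward classes defined by several moment constraints need more parameters and may lead to different exponents.

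## Appendix A: Proof of Theorem 2

Summing Lemma 2 over time would give a remainder of order $\ln n$. We need a sharper estimate, which we prove for all $0\le\beta\le1/2$. It is obtained by the method of mixtures (Robbins, 1970), which Agrawal, Juneja, and Koolen (2021) applied to related statistics. The factor $\sqrt L$ below also appears in the parametric boundary-crossing asymptotics of Lai (1988).

Fix $t\ge8$, and let $L=\ln t\ge2$, $r=L^{\alpha(\beta)}\le L$, and $f_t(\gamma)=L+r\gamma^{1-\beta}$. Fix $0\le m<\mu$ and put

$$y=1-m,\qquad z=\mu-m,\qquad w_k=\frac{m-X_k^*}y\ge-1.$$

Parametrize the stakes by $\gamma(\lambda)=\lambda/(y+\lambda m)$ for $\lambda\in[0,1]$. This map is increasing and concave, it has range $[0,1]$, and $\gamma(\lambda)\ge\lambda$. Thus $\varphi(\lambda)=r\gamma(\lambda)^{1-\beta}$ is increasing and concave, with values in $[0,r]$. Define

$$G_s(\lambda)=S_s^*(\gamma(\lambda),m)-\varphi(\lambda)=\sum_{k=1}^s\ln(1+\lambda w_k)-\varphi(\lambda).$$

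For $0<b\le1$, let $E(m,b)$ be the event that, for some $s$, the maximum of $G_s$ over $[0,1]$ exceeds $L$ and is attained at a point of $(0,b]$. By (2), $\{V_t<m\}=E(m,1)$.

**Lemma 4.** *With $\nu(d\lambda)=d\lambda/(\lambda\sqrt{1-\lambda})$,*

$$\mathbb P(E(m,b))\le\frac{7\sqrt L}t\int_0^b\exp\Big(-\varphi(\lambda)-\frac{Lz}{4\lambda}\Big)\,\nu(d\lambda).$$

**Proof:** We first show that on $E(m,b)$ many stakes nearly reach the threshold. Let $G_s$ attain its maximum $M>L$ at $\hat\lambda\in(0,b]$. Put

$$q=\max\{1-\hat\lambda,\,1/L\},\qquad h=\tfrac12\sqrt{q/L}\le q/2.$$

We claim that

$$G_s((1-u)\hat\lambda)\ge M(1-1/L)\ge L-1\qquad(0\le u\le h).\tag{15}$$

If $q=1/L$, then $h=1/(2L)$. Concavity of the logarithm and monotonicity of $\varphi$ give

$$G_s((1-u)\hat\lambda)\ge(1-u)\big(M+\varphi(\hat\lambda)\big)-\varphi(\hat\lambda)\ge M(1-2u),$$

where we used $\varphi\le r\le M$. This proves (15) in that case.

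Otherwise $q=1-\hat\lambda$ and the maximum is interior. Let $v_k=\hat\lambda w_k/(1+\hat\lambda w_k)$, so that $0<1-v_k\le1/q$. The first-order condition is $\sum_kv_k=\hat\lambda\varphi'(\hat\lambda)\ge0$. Use $\ln(1-x)\ge-x-x^2$ for $x\le1/2$, and bound $\varphi$ by its tangent at $\hat\lambda$. This gives

$$G_s((1-u)\hat\lambda)\ge M+\sum_k\ln(1-uv_k)+u\hat\lambda\varphi'(\hat\lambda)\ge M-u^2\sum_kv_k^2.$$

Next,

$$-\ln(1-v_k)-v_k=v_k^2\int_0^1\frac{x\,dx}{1-xv_k}\ge\frac{qv_k^2}2,$$

and the left-hand sides sum to $M+\varphi(\hat\lambda)-\hat\lambda\varphi'(\hat\lambda)\le2M$. Hence $\sum_kv_k^2\le4M/q$, and (15) follows.

On $[(1-h)\hat\lambda,\hat\lambda]$ we have $1-\lambda\le3q/2$. This interval therefore has $\nu$-measure at least $h/\sqrt{3q/2}=1/\sqrt{6L}$. By Markov's inequality and Fubini's theorem,

$$\mathbb P(E(m,b))\le\sqrt{6L}\int_0^b\mathbb P\{\exists s:\ G_s(\lambda)\ge L-1\}\,\nu(d\lambda).\tag{16}$$

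Now fix $\lambda$ and let $p=1+z/(2\lambda)$. We show that $\mathbb E(1+\lambda w_1)^p\le1$. Let $Y=1-X_1^*$ and $a=\mathbb EY=y-z$, so that $w_1=(Y-y)/y$ and $\mathbb Ew_1=-z/y$. Since $Y^2\le Y$ and $0<a<y$,

$$y^2\,\mathbb Ew_1^2\le a(1-2y)+y^2\le\max\{y^2,y-y^2\}\le y.$$

If $p\le2$, Bernoulli's inequality gives

$$\mathbb E(1+\lambda w_1)^p\le\mathbb E\big[(1+\lambda w_1)(1+(p-1)\lambda w_1)\big]\le1+\frac\lambda y\Big(-pz+\frac z2\Big)\le1.$$

If $p>2$, then $p\le z/\lambda$. Using convexity and $e^x-1\le x/(1-x)$ at $x=z/y<1$,

$$\mathbb E(1+\lambda w_1)^{z/\lambda}\le\mathbb Ee^{zw_1}\le\exp\big(a(e^{z/y}-1)-z\big)\le1.$$

Jensen's inequality gives the same bound for the smaller exponent $p$.

Thus $\prod_k(1+\lambda w_k)^p$ is a supermartingale. By Fact 2 and $L-1\ge L/2$, the probability under the integral in (16) is at most

$$e^{-p(L-1+\varphi(\lambda))}\le\frac et\exp\Big(-\varphi(\lambda)-\frac{Lz}{4\lambda}\Big).$$

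Finally, $e\sqrt6<7$. □

We now take $\beta=0$, so that $r=L^{1/4}$. Let $V'$ be the variable of Lemma 2 for the constant threshold $L+r/3$. Since $\lambda>y/2$ implies $\gamma(\lambda)\ge1/3$,

$$\{V_t<m\}\subseteq\{V'<m\}\cup E(m,y/2).$$

For $\lambda\le y/2$ put $\eta=\lambda/y$. Then $\gamma(\lambda)\ge2\eta/3$ and $1-\lambda\ge1/2$. With $x=z/y$, Lemma 4 gives

$$\mathbb P(E(m,y/2))\le\frac{10\sqrt L}t\int_0^\infty\exp\Big(-\frac{2r\eta}3-\frac{Lx}{4\eta}\Big)\frac{d\eta}\eta.$$

We insert these bounds into

$$\mathbb EZ_t=\frac1\Lambda\int_0^\mu\mathbb P\{V_t<m\}\,\frac{dm}{1-m}.$$

By Lemma 2, the events $\{V'<m\}$ contribute at most $e^{-r/3}/t$. For the other part, the substitution $x=(\mu-m)/(1-m)$ turns the measure $dm/(1-m)$ on $(0,\mu)$ into $dx/(1-x)$ on $(0,\mu)$, which has total mass $\Lambda$. By Fact 3,

$$\frac\mu\Lambda\int_0^\mu e^{-Lx/(4\eta)}\frac{dx}{1-x}\le\int_0^\mu e^{-Lx/(4\eta)}\,dx\le\frac{4\eta}L.$$

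Integrating over $\eta$ and using $r^3e^{-r/3}\le37$, we obtain

$$\mu\,\mathbb EZ_t\le\frac1t\Big(e^{-r/3}+\frac{60}{r\sqrt L}\Big)\le\frac{97}{t(\ln t)^{3/4}}\qquad(t\ge8).$$

For $t\le7$ use $Z_t\le1$. Comparison with an integral then gives $\mu\sum_{t\le n}\mathbb EZ_t\le388(\ln n)^{1/4}$ for $n\ge3$. By (7) and Lemma 1,

$$R_n\le\kappa\ln n+2K(\ln n)^{1/4}+2K+776(\ln n)^{1/4},$$

which implies the stated bound. □

## Appendix B: Proof of Theorem 3

Fix a suboptimal machine $j$, and write $\Delta=\Delta_j$ and $\alpha=\alpha(\beta)$. The letter $C$ denotes constants depending only on $\beta$. Apply Lemma 3 with $m_0=\mu-\Delta/2$, which is allowed because $f_n\ge\ln3>1$. Together with Lemma 1, this gives

$$\Delta\,\mathbb E[T_j(n)]\le\frac{\Delta\ln n}{D_j}+2\Delta^{-\beta}(\ln n)^\alpha+2+2\,\mathbb EW_j+\Delta\,\mathbb E\sigma.\tag{17}$$

We first bound $\mathbb EW_j$. Let $N$ be the largest $s$ with $\bar X_{j,s}\ge\mu_j+\Delta/8$, or 0 if there is none. By Hoeffding's inequality,

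$$\mathbb EN\le\sum_{s\ge1}se^{-s\Delta^2/32}\le1024/\Delta^4.$$

Suppose that $I_t=j$ and $T_j(t-1)=s\ge1$, where $\sigma<t\le n$ and $2^i\le t<2^{i+1}$. Then $U_{j,s}(t)\ge V_t\ge m_0$. Apply (2) with $\gamma=\Delta/4$, using $\ln(1-\gamma x)\ge-\gamma x-\gamma^2$ and $-\ln(1-\gamma m_0)\ge\gamma m_0$. The result is

$$\frac{s\Delta}4\Big(\mu_j+\frac\Delta4-\bar X_{j,s}\Big)\le f_t(\Delta/4)\le2(i+1).$$

Hence $s\le N$ or $s\le64(i+1)/\Delta^2$. It follows that

$$W_j\le\sum_{i\ge0}Z_{2^i}\min\Big\{2^{i+1},\ N+\frac{64(i+1)}{\Delta^2}\Big\}.$$

Since $f_t\ge\ln t$, Lemma 2 gives $\mathbb EZ_{2^i}\le2^{-i}$. The variable $N$ is independent of $Z_{2^i}$, so

$$\mathbb EW_j\le\sum_{i\ge0}\min\Big\{2,\ \frac{1088(i+1)}{2^i\Delta^4}\Big\}\le C\ln\frac2\Delta\le C\Delta^{-\beta}.\tag{18}$$

It remains to bound $\mathbb E\sigma=\sum_{t\le n}\mathbb P\{V_t<m_0\}$. The terms with $t\le7$ contribute at most 7. For $t\ge8$ and $L=\ln t$, Lemma 4 with $b=1$ and $z=\Delta/2$, together with $\gamma(\lambda)\ge\lambda$, gives

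$$\mathbb P\{V_t<m_0\}\le\frac{7\sqrt L}t\int_0^1\exp\Big(-L^\alpha\lambda^{1-\beta}-\frac{L\Delta}{8\lambda}\Big)\,\nu(d\lambda).\tag{19}$$

Suppose first that $\beta<1/2$. Apply $e^{-x}\le x^{-(1+\beta)}$ to $x=L\Delta/(8\lambda)$. Splitting the remaining integral at $1/2$ shows that, for $r\ge1$,

$$\int_0^1\frac{\lambda^\beta e^{-r\lambda^{1-\beta}}}{\sqrt{1-\lambda}}\,d\lambda\le Cr^{-(1+\beta)/(1-\beta)}.$$

The definition of $\alpha(\beta)$ is equivalent to

$$\frac12-(1+\beta)-\alpha\,\frac{1+\beta}{1-\beta}=\alpha-1.$$

So the right side of (19) is at most $C\Delta^{-1-\beta}(\ln t)^{\alpha-1}/t$. As $\alpha>0$, summing over $t$ yields

$$\Delta\,\mathbb E\sigma\le C\Delta^{-\beta}(\ln n)^\alpha.\tag{20}$$

If $\beta=1/2$, we instead sum (19) over $t$ before integrating. For every $u>0$, comparison on the intervals $[\ln(t-1),\ln t]$ gives

$$\sum_{t\ge8}\frac{\sqrt{\ln t}}t\,e^{-u\ln t}\le\int_0^\infty\sqrt{2x}\,e^{-ux}\,dx\le2u^{-3/2}.$$

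With $u=\Delta/(8\lambda)$ we obtain $\mathbb E\sigma\le7+C\Delta^{-3/2}\int_0^1\lambda^{3/2}\,\nu(d\lambda)$. The integral is finite, so (20) holds in this case too.

Substituting (18) and (20) into (17) and summing over $j$ proves the theorem. □
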